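# ONLINE MULTI-OBJECTIVE CONVEX OPTIMIZATION: BOUNDED REGRET AND AN EXACT SEPARATION THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing algorithms for Online Multi-objective Convex Optimization (OMCO), including Online Joint Gradient Descent, guarantee a multi-objective regret of order $\sqrt T$, as a fixed weighted sum of the objectives already does. We show that having several objectives can remove the dependence on $T$ altogether, even for adversarial losses without curvature. We propose a deterministic algorithm with regret $O(DG+D\sqrt{\sum_t\epsilon_t^2})$. Here $D$ is the diameter of the domain, $G$ is the Lipschitz constant, and $\epsilon_t\le G$ measures the part of the new loss that the past cumulative losses do not control. The regret is always $O(DG\sqrt T)$. If the cumulative loss vector separates decisions at a regular rate $s_t$ with $\sum_t 1/(s_t\sqrt t)<\infty$, the algorithm can be tuned so that its regret is bounded by a constant. This test is exact: if the series diverges, no deterministic learner guarantees $O(T^\alpha)$ regret at all times for any $\alpha<1/2$.

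## 1 INTRODUCTION

Online Convex Optimization (OCO) models learning from a data stream. A learner repeatedly picks a point $x_t$ in a convex set $X$, an adversary answers with a convex loss, and the learner is compared with the best fixed point in hindsight (Zinkevich, 2003). When decisions are judged by $p$ criteria, the loss is a vector $F_t=(F_t^1,\dots,F_t^p)$, and the problem is called Online Multi-objective Convex Optimization (OMCO). Building on Jiang et al. (2023), Anonymous (2026) measures performance by the largest amount by which one fixed decision improves on the learner in every objective:

$$R_T=\max_{u\in X}\ \min_{1\le i\le p}\ \sum_{t=1}^T\big(F_t^i(x_t)-F_t^i(u)\big).\tag{1}$$

The main theorem of that paper (its Theorem 3) concerns Online Joint Gradient Descent (OJGD). For $G$-Lipschitz losses bounded by $F$ on a domain of diameter $D$, its recommended stepsizes give at best $R_T=O((DG+pF)\sqrt T)$.

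The term $pF$ is easy to remove. The regret of any fixed weighted sum of the objectives bounds $R_T$, so gradient descent on such a sum gives $O(DG\sqrt T)$. This is also the minimax rate, because the objectives may coincide (Abernethy et al., 2008). An improvement in order must therefore use the fact that the objectives differ. This leads to the question: *is there one algorithm with both of the following properties?*

- It keeps the $O(DG\sqrt T)$ guarantee on every loss sequence.
- Its regret is of smaller order when the objectives differ enough, without curvature or stochastic assumptions.

We show that there is, and that its regret can stay bounded. The algorithm, Follow the Most Regretted (FTMR), applies a slightly concave utility to each coordinate of the regret vector and plays the comparator with the largest regularized utility. Our contributions are the following.

- **A stronger regret bound.** Theorem 1 replaces $G\sqrt T$ by $\sqrt{\sum_t\epsilon_t^2}$, where $\epsilon_t\le G$, and needs no bound on the loss values. The residual $\epsilon_t$ is zero whenever the cumulative losses separate decisions at a rate slightly above $\sqrt t$.
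- **An exact threshold.** Theorem 2 shows that a separation rate $s_t$ permits bounded regret if and only if $\sum_t1/(s_t\sqrt t)<\infty$. For deterministic horizon-free learners, the optimal regret exponent jumps there from $0$ to $1/2$.
- **The size of the constant.** Under separation $\sigma t$, the minimax regret is $DG\min\{\sqrt T,G/\sigma\}$ up to a factor $O(\ln(G/\sigma))$ (Theorem 3). On the same class, every algorithm with $O(\sqrt T)$ regret for a fixed weighted sum has $R_T=\Omega(\sqrt T)$ (Proposition 1).

## 2 RELATED WORKS

**Online multi-objective learning.** Jiang et al. (2023) introduced the non-negative version of (1) and obtained $O(\sqrt T)$ regret with a regularized min-norm method. Anonymous (2026) dropped the sign restriction and proposed OJGD. These are the closest works to ours. For adversarial bandits, Xu & Klabjan (2023) and Guan & Xu (2026b) attain optimal worst-case rates in $T$ by optimizing one fixed objective. The latter also show that an unknown objective with small loss does not help. Guan & Xu (2026a) obtain gap-dependent improvements for stochastic bandits. We know of no earlier bounded-regret guarantee of the present kind for adversarial OMCO.

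**Fast rates in OCO.** Logarithmic regret is possible for curved losses (Hazan et al., 2007). It is also possible on curved domains when the cumulative gradient grows linearly (Huang et al., 2017). Our separation condition is a vector analogue of that growth condition. It needs no curvature, and it allows a weighted sum of the cumulative gradients to vanish.

**Adaptive regularization.** Our proofs borrow several single-objective ideas. Regularizers whose second derivative decays like $1/|z|$ come from parameter-free learning (e.g., Cutkosky & Boahen, 2017). Jacobsen & Cutkosky (2022) use a small extra penalty to cancel stability terms. Tuning a regularizer by observed increases of a potential follows de Rooij et al. (2014) and Orabona & Pál (2018). Proposition 1 is in the spirit of the trade-offs of Even-Dar et al. (2008). The new step is to regularize the regret vector in objective space. There, the minimum over objectives in (1) absorbs the cost of the regularizer.

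## 3 MULTI-OBJECTIVE CONVEX OPTIMIZATION

Superscripts $i\in[p]=\{1,\dots,p\}$ index coordinates, and vector inequalities hold coordinatewise. We write $\|\cdot\|$ for the Euclidean norm, $[z]_+=\max\{z,0\}$, and $\Lambda$ for the probability simplex in $\mathbb R^p$. The set $X\subset\mathbb R^n$ is compact and convex, with more than one point.

Fix reference weights $\lambda\in\Lambda$, for example uniform weights, and a tolerance $\kappa\in(0,1/2]$. Put

$$|z|_\lambda=\sum_{i=1}^p\lambda^i|z^i|,\qquad c=\frac{1+\kappa}{1-\kappa}\le3.$$

**Definition 1.** *The separation of a vector loss $L:X\to\mathbb R^p$ is*

$$\operatorname{sep}(L)=\inf_{u\ne v\in X}\frac{|L(u)-L(v)|_\lambda}{\|u-v\|}.$$

Positive separation means that distant decisions have distant loss vectors. One decision need not be better than the other, since the objectives may disagree about them.

The next lemma turns a nonlinear bound into weights close to $\lambda$.

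**Lemma 1.** *Let $y:X\to\mathbb R^p$ have continuous concave coordinates, and let $B\ge0$. Suppose that $\lambda^\top y(u)-\kappa|y(u)|_\lambda\le B$ for all $u\in X$. Then some $\mu\in\Lambda$ with $\lambda/c\le\mu\le c\lambda$ satisfies $\max_u\mu^\top y(u)\le B/(1-\kappa)$.*

*Proof.* The hypothesis says that $\max_u\min_w\sum_i\lambda^iw^iy^i(u)\le B$, where $w$ ranges over $[1-\kappa,1+\kappa]^p$. The function is continuous, concave in $u$ and linear in $w$, and both sets are compact and convex. By the minimax theorem, a single $w$ works for all $u$. Take $\mu^i=\lambda^iw^i/\lambda^\top w$ and note that $\lambda^\top w\in[1-\kappa,1+\kappa]$. $\square$

## 4 ONLINE MULTI-OBJECTIVE CONVEX OPTIMIZATION

In round $t$ the learner chooses $x_t\in X$. The adversary, who may see $x_t$, then reveals $F_t:X\to\mathbb R^p$. Define the cumulative loss and the *regret vector* by

$$L_t=\sum_{j=1}^tF_j,\qquad y_t(u)=\sum_{j=1}^tF_j(x_j)-L_t(u),$$

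with $L_0=y_0=0$. For $\mu\in\Lambda$, the weighted sum regret is $\mathit{regret}_T(\mu)=\max_u\mu^\top y_T(u)$. A minimum is at most an average, so

$$R_T=\max_u\min_iy_T^i(u)\le \mathit{regret}_T(\mu)\qquad\text{for all }\mu\in\Lambda.\tag{2}$$

The analyses of OJGD and of fixed scalarization apply (2) with weights chosen before play. This route cannot give bounded regret, even for well separated losses. Take $X=[-1,1]$, weights $\mu=(\vartheta,1-\vartheta)$, a number $0<\sigma\le1/4$, and the losses

$$F_t(x)=\Big(\big(\xi_t+2(1-\vartheta)\sigma\big)x,\ \big(\xi_t-2\vartheta\sigma\big)x\Big),\qquad\xi_t\in\{-1,1\}.\tag{3}$$

They are $3/2$-Lipschitz. Their cumulative slopes differ by $2\sigma t$, so $\operatorname{sep}(L_t)\ge\sigma t$ for uniform $\lambda$.

**Proposition 1.** *Suppose that a possibly randomized learner has $\mathbb E\,\mathit{regret}_T(\mu)\le U$ on every sequence (3), where $0<U\le T/4$. Then $\mathbb ER_T\ge3T/(16U)$ on one of these sequences.*

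The proof is in Appendix C. To get below order $\sqrt T$, the weights in (2) must therefore depend on the data.

## 5 FOLLOW THE MOST REGRETTED ALGORITHM

This section constructs the algorithm, states its regret bound, and determines when bounded regret is possible.

### 5.1 ALGORITHM DEVELOPMENT

Following the leader of a weighted sum means maximizing $\lambda^\top y_t(u)$. This rule is unstable because the maximand may be flat. We pass each coordinate of $y_t(u)$ through a concave function. When $L_t$ is separated, curvature in objective space then becomes curvature in decision space. We keep all slopes within $\kappa$ of $1$, so that Lemma 1 applies.

Let $K=DG$. A *schedule* is a positive non-increasing sequence $(\omega_t)_{t\ge1}$ with $\sum_t\omega_t/t\le1$. The *default schedule* is $\omega_t=1/(2\ln^2(et))$.

Let $\rho$ be the even, continuously differentiable, piecewise quadratic function with $\rho(0)=\rho'(0)=0$ and

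$$\rho''(z)=\frac{2\kappa\,\omega_k}{3kK}\qquad\text{for }(k-1)K<|z|<kK,\quad k=1,2,\dots$$

For $t\ge0$, define the utility

$$\phi_t(z)=z-\rho(z)-\nu_t|z|,\qquad\nu_t=\frac\kappa3\sum_{j=1}^t\frac{\omega_j}j.\tag{4}$$

We have $|\rho'|\le2\kappa/3$ and $\nu_t\le\kappa/3$. Hence $\phi_t$ is concave, vanishes at $0$, and has all its slopes in $[1-\kappa,1+\kappa]$.

---

**Algorithm 1** Follow the Most Regretted (FTMR)

**Require:** $X$, $D$, $G$, $\lambda$, $\kappa$, a schedule $(\omega_t)$, and $x_1\in X$. Set $M_0=0$.

For $t=1,2,\dots$:

1. Play $x_t$ and receive $F_t$.
2. Set $\beta_t=2(3K+M_{t-1})/D^2$ and
$$\Psi_t(u)=\sum_{i=1}^p\lambda^i\phi_t\big(y_t^i(u)\big)-\frac{\beta_t}2\|u-x_1\|^2.$$
3. Set $x_{t+1}=\arg\max_{u\in X}\Psi_t(u)$ and $M_t=\max\{M_{t-1},\Psi_t(x_{t+1})\}$.

---

For convex losses, $\Psi_t$ is strongly concave, because $\phi_t$ is increasing and concave. Each round thus solves one convex program, which costs more than an OJGD step. The horizon is not needed.

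### 5.2 PERFORMANCE ANALYSIS

**Assumption 1.** *The diameter of $X$ is at most $D$.*

**Assumption 2.** *Every $F_t^i$ is convex and $G$-Lipschitz on $X$, where $G>0$.*

**Definition 2.** *Let $\gamma_t=\kappa\omega_t/(5\sqrt t)$. The residual $\epsilon_t$ is the least non-negative number such that, for all $u,v\in X$,*

$$|F_t(u)-F_t(v)|_\lambda\le\gamma_t\,|L_{t-1}(u)-L_{t-1}(v)|_\lambda+\epsilon_t\|u-v\|.\tag{5}$$

The algorithm never computes the residuals. By Assumption 2,

$$\epsilon_t\le\big[G-\gamma_t\operatorname{sep}(L_{t-1})\big]_+\le G.\tag{6}$$

**Theorem 1.** *Under Assumptions 1 and 2, for every loss sequence and every $T$, there is $\mu\in\Lambda$ with $\lambda/c\le\mu\le c\lambda$ such that FTMR satisfies*

$$R_T\le \mathit{regret}_T(\mu)\le c\,D\left(3G+\sqrt{2\sum_{t=1}^T\epsilon_t^2}\right).\tag{7}$$

*If every $\lambda^\top F_t$ is $H$-strongly convex for some $H>0$, the same algorithm also satisfies*

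$$R_T\le5c\,DG+\frac{c^2}H\sum_{t=2}^T\frac{\epsilon_t^2}{t-1}.\tag{8}$$

The proof is in Appendix A.

**Remark 1.** Using only $\epsilon_t\le G$, (7) gives $O(DG\sqrt T)$ and (8) gives $O(\log T)$. This removes $p$ and $F$ from Theorem 3 of Anonymous (2026) and improves the $\sqrt T$ rate of its strongly convex Theorem 6. Fixed scalarization attains these two rates as well. What is new is that $\epsilon_t$ replaces $G$. The gain does not come from abandoning an objective, since $\mu$ is within a factor $c$ of $\lambda$, and $c\to1$ as $\kappa\to0$.

**Corollary 1.** *Run FTMR with $\kappa=1/2$ and the default schedule. Let $N_T$ be the number of rounds $t\le T$ with $\operatorname{sep}(L_{t-1})<20G\sqrt t\ln^2(et)$. Then $R_T\le3DG(3+\sqrt{2N_T})$.*

*Proof.* Here $\gamma_t=1/(20\sqrt t\ln^2(et))$, so (6) gives $\epsilon_t=0$ in all other rounds. $\square$

In particular, the regret is bounded whenever $\operatorname{sep}(L_t)=\Omega(t^a)$ for some $a>1/2$, and the learner need not know this. The sequences (3) are an example. They are linear, and all their joint gradients have absolute value at least $1/2$. Neither curvature nor small gradients explains the gain.

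We now locate the threshold exactly. A *profile* is a positive sequence $(s_t)$ such that $s_t/\sqrt t$ is non-decreasing, $s_t/t$ is non-increasing, and $s_1\le G/6$. A loss sequence is *$s$-separated* if it satisfies Assumption 2 and $\operatorname{sep}(L_t)\ge s_t$ for all $t\ge1$.

**Theorem 2.** *Let $s$ be a profile.*

*(a) Suppose that $\sum_t1/(s_t\sqrt t)<\infty$. There are a schedule and a constant $C$, depending only on $s$ and $G$, such that under Assumption 1, FTMR with $\kappa=1/2$ has $R_T\le CDG$ for all $T$ on every $s$-separated sequence.*

*(b) Suppose that $\sum_t1/(s_t\sqrt t)=\infty$. Let $X=[-1,1]$, $p=2$ and $\lambda=(1/2,1/2)$. For every deterministic learner, every $\alpha<1/2$ and every $C>0$, there are an $s$-separated sequence of linear losses and a time $T$ with $R_T>CT^\alpha$.*

For example, a profile $s_t\asymp\sqrt t\,(\ln t)^a$ permits bounded regret if $a>1$. For $0\le a\le1$, it does not even permit $O(T^{0.49})$. The proof is in Appendix B.

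**Theorem 3.** *Let $s_t=\sigma t$ with $0<\sigma\le G/6$. Under Assumption 1, FTMR with $\kappa=1/2$ and a schedule depending on $G/\sigma$ satisfies, on every $s$-separated sequence,*

$$R_T=O\Big(DG\min\Big\{\sqrt T,\ \frac G\sigma\ln\frac G\sigma\Big\}\Big),$$

*with an absolute implied constant. Conversely, let $X=[-1,1]$, $D=2$, $p=2$ and $\lambda=(1/2,1/2)$. Every learner, even a randomized one that knows $T$, has $\mathbb ER_T\ge\frac{DG}{36}\min\{\sqrt T,G/\sigma\}$ on some $s$-separated sequence.*

The proof is in Appendix C.

**Remark 2.** Suppose that only the Jacobian $J_t=\nabla F_t(x_t)$ is observed, with rows of norm at most $G$. One can then run FTMR on the linear losses $u\mapsto J_tu$. By convexity, their regret vector is at least $y_T(u)$. Thus (7) and Corollary 1 hold with the residuals and separations of the linearized sequence. This version stores $O(pn)$ numbers.

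## 6 EXAMPLES

We give three families on which FTMR, with uniform $\lambda$ and the default schedule, has $\sup_TR_T<\infty$. Assumptions 1 and 2 are in force, $a>1/2$, and $\sigma_{\min}(S)=\min_{\|v\|=1}\|Sv\|$.

**Linear losses.** If $F_t(x)=J_tx$, then $\operatorname{sep}(L_t)\ge\sigma_{\min}(J_1+\dots+J_t)/p$. It suffices that this singular value is $\Omega(t^a)$, which requires $p\ge n$. By the law of large numbers, this holds almost surely for bounded i.i.d. matrices whose mean has rank $n$.

**A shared adversarial loss.** Let $F_t^i(x)=f_t(x)+v_i^\top x$, where the convex functions $f_t$ are arbitrary. Suppose that the convex hull of $v_1,\dots,v_p$ has width at least $w>0$ in every direction. Then

$$|L_t(u)-L_t(v)|_\lambda\ge\frac tp\max_{i,j}\,(v_i-v_j)^\top(u-v)\ge\frac{tw}p\|u-v\|.$$

**Few objectives in high dimension.** Let $F_t(x)=P_tq(x)$ for a fixed feature map $q:X\to\mathbb R^k$. The matrices $P_t$ are adversarial, with operator norm at most $1$ and $\sigma_{\min}(P_1+\dots+P_t)=\Omega(t^a)$. Then

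$$|F_t(u)-F_t(v)|_\lambda\le\|q(u)-q(v)\|\le O(pt^{-a})\,|L_{t-1}(u)-L_{t-1}(v)|_\lambda.$$

So $\epsilon_t=0$ for all large $t$. Here $n$ is unrestricted, and Theorem 1 applies even if $\operatorname{sep}(L_t)=0$.

## 7 CONCLUSIONS

We strengthened the $\sqrt T$ guarantee for OMCO to a bound that becomes constant when the cumulative objectives separate decisions. We also found the exact separation rate at which this happens. The necessity half of that result concerns deterministic guarantees that hold at all times. The thresholds for randomized learners and for a known horizon remain open, as does the factor $\ln(G/\sigma)$ in Theorem 3.

# Supplementary material

- **Appendix A** proves the regret bound of FTMR.
- **Appendix B** proves the exact threshold.
- **Appendix C** treats linear separation and fixed weights.

## A PROOF OF THEOREM 1

Set $M_{-1}=0$ and define $\beta_0$ and $\Psi_0$ by the formulas of Algorithm 1. Let $\Phi_t=\max_u\Psi_t(u)$. Then $\Phi_0=0$, the sequence $\beta_t$ is non-decreasing, and $x_{t+1}$ maximizes $\Psi_t$ for every $t\ge0$.

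Let $H\ge0$ be such that every $\lambda^\top F_t$ is $H$-strongly convex. The value $H=0$ is always allowed.

### A.1 ONE ROUND

Fix $t\ge1$ and abbreviate

$$x=x_t,\qquad u=x_{t+1},\qquad a=y_{t-1}(x),\qquad b=y_{t-1}(u),$$

$$r=|b|_\lambda,\qquad m=|a-b|_\lambda=|L_{t-1}(u)-L_{t-1}(x)|_\lambda,\qquad\tilde\beta=\beta_{t-1}+(1-\kappa)H(t-1).$$

**Lemma 2.** *We have*

$$\Psi_{t-1}(u)\le\Phi_{t-1}-\frac{\kappa\omega_t}3\cdot\frac{m^2}{K+r+m}-\frac{\tilde\beta}2\|u-x\|^2.$$

*Proof.* For $\zeta\in[0,1]$, let $u_\zeta=x+\zeta(u-x)$. By convexity, the vector

$$y_{t-1}(u_\zeta)-\big(a+\zeta(b-a)\big)=(1-\zeta)L_{t-1}(x)+\zeta L_{t-1}(u)-L_{t-1}(u_\zeta)$$

is non-negative. Its $\lambda$-average is at least $\frac12H(t-1)\zeta(1-\zeta)\|u-x\|^2$. The slopes of $\phi_{t-1}$ are at least $1-\kappa$, so $\Phi_{t-1}\ge\Psi_{t-1}(u_\zeta)\ge\chi(\zeta)$, where

$$\chi(\zeta)=\sum_i\lambda^i\phi_{t-1}\big(a^i+\zeta(b^i-a^i)\big)+\frac{(1-\kappa)H(t-1)}2\zeta(1-\zeta)\|u-x\|^2-\frac{\beta_{t-1}}2\|u_\zeta-x_1\|^2.$$

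Since $\chi(0)=\Phi_{t-1}$, the right derivative satisfies $\chi'(0+)\le0$. Since $\chi(1)=\Psi_{t-1}(u)$,

$$\Psi_{t-1}(u)-\Phi_{t-1}\le\chi(1)-\chi(0)-\chi'(0+).$$

We evaluate the right side term by term, using (4). The two quadratic terms contribute $-\frac{\tilde\beta}2\|u-x\|^2$. The concave function $z-\nu_{t-1}|z|$ contributes at most $0$. The function $-\rho$ contributes $-\sum_i\lambda^iE^i$, where

$$E^i=\rho(b^i)-\rho(a^i)-\rho'(a^i)(b^i-a^i).$$

The schedule is non-increasing, so $\rho''(z)\ge\frac{2\kappa\omega_t}{3(K+|z|)}$ for almost every $|z|\le tK$. Every $z$ between $a^i$ and $b^i$ satisfies $|z|\le(t-1)K$, by Assumptions 1 and 2. It also satisfies $|z|\le|b^i|+|a^i-b^i|$. Taylor's formula and then the Cauchy–Schwarz inequality give

$$\sum_i\lambda^iE^i\ge\frac{\kappa\omega_t}3\sum_i\lambda^i\frac{(a^i-b^i)^2}{K+|b^i|+|a^i-b^i|}\ge\frac{\kappa\omega_t}3\cdot\frac{m^2}{K+r+m}.\qquad\square$$

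**Lemma 3.** *We have*

$$M_t-M_{t-1}\le\min\Big\{(1+\kappa)K,\ \ \frac{\kappa\omega_tK}{3t}+\frac{(1+\kappa)^2\epsilon_t^2}{2\tilde\beta}\Big\}.$$

*Proof.* Since $M_{t-1}\ge\Phi_{t-1}$, we have $M_t-M_{t-1}\le[\Phi_t-\Phi_{t-1}]_+$. It therefore suffices to bound $\Phi_t-\Phi_{t-1}$.

Let $d=F_t(x)-F_t(u)$, so that $y_t(u)=b+d$. The function $\phi_t$ is $(1+\kappa)$-Lipschitz, and $\phi_t(z)=\phi_{t-1}(z)-\frac{\kappa\omega_t}{3t}|z|$. Together with $\beta_t\ge\beta_{t-1}$, this gives

$$\Phi_t=\Psi_t(u)\le\Psi_{t-1}(u)-\frac{\kappa\omega_t}{3t}\,r+(1+\kappa)|d|_\lambda.\tag{9}$$

The first bound follows from $\Psi_{t-1}(u)\le\Phi_{t-1}$ and $|d|_\lambda\le K$.

For the second bound, (5) gives $|d|_\lambda\le\gamma_tm+\epsilon_t\|u-x\|$. The AM–GM inequality gives

$$\frac{m^2}{K+r+m}\ge\frac{2m}{\sqrt t}-\frac{K+r+m}t\ge\frac m{\sqrt t}-\frac{K+r}t.$$

Insert these two estimates and Lemma 2 into (9). The terms in $r$ cancel, leaving

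$$\Phi_t-\Phi_{t-1}\le\frac{\kappa\omega_tK}{3t}+\Big((1+\kappa)\gamma_t-\frac{\kappa\omega_t}{3\sqrt t}\Big)m+(1+\kappa)\epsilon_t\|u-x\|-\frac{\tilde\beta}2\|u-x\|^2.$$

The coefficient of $m$ is negative, because $(1+\kappa)/5<1/3$. Maximizing the last two terms over $\|u-x\|$ completes the proof. $\square$

### A.2 SUMMING OVER ROUNDS

We have $\phi_T(z)\ge z-\kappa|z|$. Hence, for every $u\in X$,

$$\lambda^\top y_T(u)-\kappa|y_T(u)|_\lambda\le\Phi_T+\frac{\beta_TD^2}2\le2M_T+3K.$$

By Lemma 1 and (2), some $\mu\in\Lambda$ with $\lambda/c\le\mu\le c\lambda$ satisfies

$$R_T\le \mathit{regret}_T(\mu)\le\frac{2M_T+3K}{1-\kappa}.\tag{10}$$

The first bound of Lemma 3 gives $M_t\le M_{t-2}+3K=\beta_{t-1}D^2/2$. The second bound, with $\tilde\beta\ge\beta_{t-1}$, then gives for $t\le T$

$$M_t^2-M_{t-1}^2\le2M_t(M_t-M_{t-1})\le\frac{2\kappa K\omega_t}{3t}M_T+\frac{(1+\kappa)^2D^2\epsilon_t^2}2.$$

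Let $V=\sum_{t\le T}\epsilon_t^2$. Summing yields $M_T^2\le\frac{2\kappa K}3M_T+\frac12(1+\kappa)^2D^2V$, and therefore

$$M_T\le\frac{2\kappa K}3+(1+\kappa)D\sqrt{V/2}.$$

Thus $2M_T+3K\le(1+\kappa)(3K+D\sqrt{2V})$, and (10) proves (7).

If $H>0$, use the first bound of Lemma 3 for $t=1$ and the second for $t\ge2$. This gives

$$M_T\le(1+\kappa)K+\frac{\kappa K}3+\frac{(1+\kappa)^2}{2(1-\kappa)H}\sum_{t=2}^T\frac{\epsilon_t^2}{t-1}.$$

Substituting into (10) proves (8). $\square$

## B PROOF OF THEOREM 2

Put $h_t=\sqrt t/s_t$. This sequence is non-increasing, and the series in the theorem equals $\sum_th_t/t$.

### B.1 THE CONVERGENT CASE

Convergence forces $h_t\to0$. By dominated convergence, there is an integer $N\ge1$ with

$$20G\sum_{t\ge1}\frac{\min\{h_t,h_N\}}t\le1.\tag{11}$$

So $\omega_t=20G\min\{h_t,h_N\}$ is a schedule. For $t>N$ we have $\gamma_t=2G/s_t$ and $s_{t-1}\ge\frac{t-1}ts_t\ge s_t/2$. By (6), $\epsilon_t=0$ for these $t$. Theorem 1 gives

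$$R_T\le3DG\big(3+\sqrt{2\min\{T,N\}}\big).\tag{12}$$

This proves (a). $\square$

### B.2 THE DIVERGENT CASE

The idea is that a learner with small regret cannot move its average decision far while the losses are noisy. Meanwhile, the adversary can slowly tilt both objectives until that average is dominated.

Dividing all losses by $s_1$, we may assume that $s_1=1$ and $G\ge6$. Put $s_0=0$ and $a_t=s_t-s_{t-1}$. The profile conditions give

$$s_t\ge\sqrt t,\qquad0<a_t\le1,\qquad\frac{a_t}{s_{t-1}}\le\frac1{t-1}\quad(t\ge2).$$

Suppose, for a contradiction, that a deterministic learner has $R_t\le Ct^\alpha$ at all times on all $s$-separated linear sequences. We may assume that $0<\alpha<1/2$.

**The losses.** Given $\xi_t\in\{-1,0,1\}$, define

$$\theta_t=\sum_{j\le t}\frac{\xi_j}{s_j},\qquad g_t=\theta_{t-1}a_t+\xi_t,\qquad F_t(x)=\big((g_t+a_t)x,\ (g_t-a_t)x\big).$$

By induction, $\sum_{j\le t}g_j=\theta_ts_t$. The cumulative slopes differ by $2s_t$, so $\operatorname{sep}(L_t)\ge s_t$.

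Call a finite history *admissible* if $|\theta_{t-1}|\le4$ in each of its rounds. Its losses are then $6$-Lipschitz. Setting $g_t=0$ afterwards extends it to an $s$-separated sequence. Hence the assumed regret bound holds on every admissible history.

Define

$$\bar x_t=\frac1{s_t}\sum_{j\le t}a_jx_j,\qquad v_t=x_t-\bar x_t,\qquad Z_t=\sum_{j\le t}g_jx_j-\theta_ts_t\bar x_t.$$

From $s_t\bar x_t=s_{t-1}\bar x_{t-1}+a_tx_t$ and $\theta_ts_t=\theta_{t-1}s_t+\xi_t$, we obtain for $t\ge2$

$$Z_t-Z_{t-1}=\xi_tv_t,\qquad\bar x_t-\bar x_{t-1}=\frac{a_t}{s_{t-1}}v_t.\tag{13}$$

The comparators $\bar x_t$ and $-1$ in (1) give, respectively,

$$R_t\ge Z_t,\qquad R_t\ge Z_t+s_t(\theta_t-1)(\bar x_t+1).\tag{14}$$

**One block.** Fix an integer $Q$ with $Q^\alpha\ge50$. For an integer $N_0\ge1$ chosen below, let $N_k=N_0Q^k$ and $B_k=CN_{k+1}^\alpha$.

**Lemma 4.** *Suppose that an admissible history of length $N=N_k$ has $0\le\theta_N<2$ and $Z_N\ge-B_k$. Then it has an admissible continuation to a time $\tau\in(N,QN]$, with $\tau=QN$ or $\theta_\tau\ge2$, such that*

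$$\theta_\tau\ge\theta_N+\frac{h_N}4,\qquad Z_\tau\ge-B_{k+1},\qquad|\bar x_\tau-\bar x_N|\le150B_k\sqrt{Q/N}.$$

*Proof.* Draw $\xi_{N+1},\dots,\xi_{QN}$ as independent uniform signs. Let $\tau$ be the first $t>N$ with $|\theta_t-\theta_N|\ge2$, or $QN$ if there is none. In each round up to $\tau$, both signs give admissible histories. We estimate three probabilities.

*First, $\theta$ increases with constant probability.* Let $Y=\sum_{t=N+1}^{QN}\xi_t/s_t$. Then

$$\mathbb EY^2\ge N/s_{2N}^2\ge h_N^2/4,\qquad\mathbb EY^4\le3(\mathbb EY^2)^2.$$

The Paley–Zygmund inequality gives

$$\Pr(|Y|\ge h_N/4)\ge\Pr(Y^2\ge\mathbb EY^2/4)\ge\tfrac13\big(\tfrac34\big)^2=\tfrac3{16}.$$

The stopped sum $\theta_\tau-\theta_N$ either equals $Y$ or has absolute value at least $2\ge h_N/4$. It is also symmetric. Therefore

$$\Pr(\theta_\tau-\theta_N\ge h_N/4)\ge3/32.\tag{15}$$

*Second, $Z$ rarely falls far.* Let $W_t=B_k-Z_t$ for $N\le t\le\tau$. The value $v_t$ is determined before $\xi_t$ is revealed. By (13), (14) and the assumed regret bound, $W$ stopped at $\tau$ is a non-negative martingale. It starts at $W_N\le2B_k$, so Markov's inequality gives

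$$\Pr(W_\tau>50B_k)\le1/25.\tag{16}$$

*Third, the $v_t$ are usually small.* We use a standard stopping argument for the martingale square function (cf. Burkholder, 1966). Both signs keep $W_t$ non-negative, so $|v_t|\le W_{t-1}$.

Let $\ell=150B_k$, and let $\tau'$ be the earlier of $\tau$ and the first time that $W_t>\ell$. Then $W_{\tau'}\le2\ell$ and $\mathbb EW_{\tau'}\le2B_k$. Hence $\Pr(\tau'<\tau)\le2B_k/\ell$. Orthogonality of martingale increments gives

$$\mathbb E\sum_{N<t\le\tau'}v_t^2\le\mathbb EW_{\tau'}^2\le4\ell B_k.$$

Applying Markov's inequality again,

$$\Pr\Big(\sum_{N<t\le\tau}v_t^2>\ell^2\Big)\le\frac{2B_k}\ell+\frac{4B_k}\ell=\frac1{25}.\tag{17}$$

Since $3/32>2/25$, some outcome lies in the event of (15) and outside the events of (16) and (17). Fix such an outcome. If $\tau<QN$, then $\theta_\tau\ge\theta_N+2\ge2$. Next, $Z_\tau\ge-49B_k\ge-B_{k+1}$. Finally, (13) and the Cauchy–Schwarz inequality give

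$$|\bar x_\tau-\bar x_N|\le\frac1N\sum_{N<t\le\tau}|v_t|\le\frac{\ell\sqrt{QN}}N.\qquad\square$$

**Iterating the blocks.** Since $\alpha<1/2$, we can choose $N_0$ so large that

$$\sum_{k\ge0}150B_k\sqrt{Q/N_k}\le\frac12\qquad\text{and}\qquad\frac{\sqrt T}2>C(1+Q^{2\alpha})T^\alpha\quad\text{for all }T\ge N_0.$$

Play $\xi_t=0$ for $t\le N_0$, so that $\theta_{N_0}=Z_{N_0}=0$. The reflection $(x,g_t)\mapsto(-x,-g_t)$ exchanges the two objectives and preserves the regret. We may therefore assume that $\bar x_{N_0}\ge0$.

Apply Lemma 4 for $k=0,1,\dots$ until a block ends with $\theta\ge2$. This must happen. Each block raises $\theta$ by at least $h_{N_k}/4$, and

$$(\ln Q)\sum_{k\ge0}h_{N_k}\ge\sum_{t>N_0}\frac{h_t}t=\infty.$$

At the final time $T\in(N_k,N_{k+1}]$ we have

$$\theta_T\ge2,\qquad\bar x_T\ge-\tfrac12,\qquad Z_T\ge-B_{k+1}\ge-CQ^{2\alpha}T^\alpha.$$

The second inequality in (14) now gives $R_T\ge\frac12\sqrt T-CQ^{2\alpha}T^\alpha>CT^\alpha$. This contradiction proves (b). $\square$

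## C PROOFS OF PROPOSITION 1 AND THEOREM 3

Fix $T$ and a possibly randomized learner. In (3), draw the signs $\xi_t$ independently with mean $\delta$. Let $\bar x=\frac1T\sum_tx_t$ and $f(\delta)=\mathbb E_\delta\bar x$. The function $f$ is a polynomial in $\delta$.

**Lemma 5.** *If $f(\delta_0)\le-1/2$ and $f(-\delta_0)\ge1/2$ for some $\delta_0\in(0,1/2]$, then $\mathbb ER_T\ge3/(8\delta_0)$ on some sequence (3).*

*Proof.* Against the comparator $\bar x$, the constant parts of the slopes cancel. Hence $R_T\ge\sum_t\xi_t(x_t-\bar x)$. The decision $x_t$ is independent of $\xi_t$, and the derivative in $\delta$ of the log-likelihood of the signs is $\sum_t(\xi_t-\delta)/(1-\delta^2)$. Therefore

$$\mathbb E_\delta R_T\ge-\mathbb E_\delta\Big[\bar x\sum_t(\xi_t-\delta)\Big]=-(1-\delta^2)f'(\delta).$$

By the mean value theorem, $-f'(\delta)\ge1/(2\delta_0)$ for some $|\delta|\le\delta_0$. For this $\delta$ we get $\mathbb E_\delta R_T\ge3/(8\delta_0)$. Some sign sequence attains at least this average. $\square$

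### C.1 PROOF OF PROPOSITION 1

Here $\mu^\top F_t(x)=\xi_tx$. Let $\delta_0=2U/T\le1/2$. The comparator $-1$ gives

$$U\ge\mathbb E_{\delta_0}\sum_t\xi_t(x_t+1)=2U\big(f(\delta_0)+1\big),$$

so $f(\delta_0)\le-1/2$. In the same way, the comparator $1$ gives $f(-\delta_0)\ge1/2$. Lemma 5 yields the bound $3T/(16U)$. $\square$

### C.2 PROOF OF THEOREM 3

**Upper bound.** Let $q=G/\sigma\ge6$. Since $h_t=1/(\sigma\sqrt t)$, the left side of (11) is at most $20q(3+\ln N)/\sqrt N$. This is at most $1$ for $N=\lceil(300q\ln q)^2\rceil$. The claim follows from (12).

**Lower bound.** First let $G=3/2$, so that $\sigma\le1/4$, and use (3) with $\vartheta=1/2$. Put

$$U=\tfrac18\min\{\sqrt T,1/\sigma\},\qquad\delta_0=\sigma+2U/T\le\tfrac12.$$

Suppose that $\mathbb ER_T<U$ on all these sequences. The comparator $-1$ gives $R_T\ge\sum_t(\xi_t-\sigma)(x_t+1)$. Taking expectations under $\delta_0$ yields $U\ge2U(f(\delta_0)+1)$, so $f(\delta_0)\le-1/2$. Symmetrically, $f(-\delta_0)\ge1/2$.

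Lemma 5 now forces $U\delta_0>3/8$. But

$$U\delta_0=U\sigma+\frac{2U^2}T\le\frac18+\frac1{32},$$

which is a contradiction.

For general $G$, apply this with $3\sigma/(2G)$ in place of $\sigma$, and multiply the losses by $2G/3$. Since $D=2$, some $s$-separated sequence has

$$\mathbb ER_T\ge\frac G{12}\min\Big\{\sqrt T,\frac{2G}{3\sigma}\Big\}\ge\frac{DG}{36}\min\Big\{\sqrt T,\frac G\sigma\Big\}.\qquad\square$$
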